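# Learning SAT-k DNF from Statistical Queries under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a bound on the overlap of its terms makes a DNF expression far easier to learn, whatever the input distribution. A DNF is *SAT-k* if no input satisfies more than $k$ of its terms, and *disjoint* if $k=1$. We learn $s$-term SAT-$k$ DNF over $n$ variables, under an arbitrary unknown distribution and without membership queries, in time

$$\exp\left(2^{O(\sqrt{\log s})}\,(k\log n)^{O(1)}\right).$$

For polynomial $s$ and any $k=n^{o(1)}$ this is $2^{n^{o(1)}}$. To our knowledge the best published bound, even for disjoint DNF, is the $2^{\tilde O(n^{1/3})}$ bound for unrestricted DNF.

The same algorithm learns any boolean function of a SAT-$k$ family of terms. It also learns any consistent set of positive and negative rules, under every distribution that the rules cover. It uses only statistical queries, and so tolerates classification noise. As a corollary, the statistical query dimension of polynomial size SAT-$n^{o(1)}$ DNF is $2^{n^{o(1)}}$ with respect to every distribution.

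All of the results come from one potential function: a sum of small powers of probabilities, whose exponent is doubled whenever progress stalls.

## 1 Introduction and History

We study the learning of DNF expressions from random examples drawn from an arbitrary distribution, a problem posed by Valiant [22]. Blum, Furst, Jackson, Kearns, Mansour and Rudich [5] approached it from two sides. With membership queries and uniform inputs, they weakly learned all DNF and strongly learned SAT-$k$ DNF for constant $k$. Jackson [13] then strongly learned all DNF in that model. Without membership queries, Blum et al. proved that $n^{\Omega(\log n)}$ statistical queries are needed. Their hard functions are parities of $\log n$ variables, which are disjoint DNF. This left open how far the lower bound is from the truth when the learner has neither membership queries nor a convenient distribution.

The known upper bounds are much larger. Klivans and Servedio [16] learn polynomial size DNF in time $2^{\tilde O(n^{1/3})}$ by writing it as a linear threshold of fixed features. Razborov and Sherstov [20] showed that no fixed set of features does better. Diakonikolas, Kane and Ren [9] and Chen, Patel and Servedio [8] reach the same running time for agnostically learning conjunctions, by guessing a useful part of the distribution. Patel [19] used their results to learn a subclass of read-once DNF in time $2^{\tilde O(n^{2/9})}$.

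Disjoint and SAT-$k$ DNF have a long history of their own [1, 15, 5, 4]. For constant $k$ they are learnable in polynomial time from membership and equivalence queries [4]. All of these algorithms use membership queries. From random examples alone, Ehrenfeucht and Haussler [10] learn decision trees in quasipolynomial time, and with them every function that has both a small DNF and a small CNF. But disjoint DNF can be exponentially smaller than decision trees (Section 2.2).

We prove that $s$-term SAT-$k$ DNF is learnable from statistical queries, under every distribution, in time polynomial in $2^K$ and $1/\epsilon$, where

$$K=2^{O(\sqrt{\log s})}(k\log n)^{O(1)}.$$

Thus the statistical query complexity of polynomial size disjoint DNF lies between $n^{\Omega(\log n)}$ and $\exp(2^{O(\sqrt{\log n})})$. It also follows that a class of polynomial size DNF can require time $2^{n^{\Omega(1)}}$ only if some of its expressions have $n^{\Omega(1)}$ terms that are true together.

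The result extends in two directions. First, the OR at the top may be replaced by an arbitrary function of the terms. Second, suppose the target is described by $s$ positive and $s$ negative rules, no input triggers rules of both signs, and every example triggers some rule. Then the bound holds with $k=1$, however much the rules of one sign overlap. The theorem of Ehrenfeucht and Haussler applies when such rules cover the whole cube. Ours asks only that they cover the examples.

The proof finds a region of the input space on which all but a few terms are extremely unlikely. For each term we keep a short conjunction of some of its literals. Two disjoint terms disagree on some variable, and on any input that variable refutes one of them. So by playing one well-chosen term against the others we can refute a fair share of them, on average. To play a term we must condition on its short conjunction, and this can make other terms likely again. Most of the work goes into controlling that effect.

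Several ingredients have precedents. Eliminating candidates by pairwise contests is the idea behind Cai's theorem that $S_2^p\subseteq ZPP^{NP}$ [6]. Conditioning in order to remove correlations is familiar from correlation rounding [3]. Lemma 3 is the multiplicative weights argument of [21, 12], which Feldman [11] applied to statistical queries. Enumerating regions that depend on the distribution follows [9, 8]. The new part is the potential argument of Section 4.1.

We do not obtain a quasipolynomial bound, and we do not settle the case of unrestricted DNF.

## 2 Definitions and Notation

### 2.1 The Statistical Query Learning Model

A target is a function $f:\{0,1\}^n\to\{+1,-1\}$, and $D$ is an unknown distribution on $\{0,1\}^n$. The *error* of a hypothesis $h$ is $\mathbf{Pr}_D[h\ne f]$.

A *statistical query* [14] consists of a function $g:\{0,1\}^n\times\{+1,-1\}\to[-1,1]$ and a tolerance. The answer is any number within the tolerance of $\mathbf E_D[g(x,f(x))]$. (Real-valued queries reduce to boolean ones by asking about each bit of $g$.) An algorithm has *cost* $M$ if its running time, the circuit sizes of its queries and hypothesis, and the inverses of its tolerances are all at most $M$.

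Kearns [14] showed that an algorithm of cost $M$ can be simulated, with probability $1-\delta$, from random examples whose labels are flipped independently with probability $\eta<1/2$. The simulation achieves error $\epsilon$ in time polynomial in $M$, $1/\epsilon$, $1/(1-2\eta)$ and $\log(1/\delta)$.

### 2.2 Terms, SAT-k Families and Rule Sets

A *term* is a possibly empty conjunction of literals on distinct variables. We identify it with the set of inputs that satisfy it. Two terms *conflict* if some variable occurs in them with opposite signs. A family of terms is *SAT-k* if no input in $\{0,1\}^n$ satisfies more than $k$ of them. Terms with no conflict among them can be satisfied together, so any $k+1$ terms of a SAT-$k$ family include a conflicting pair.

**Definition 1** *The pair $(f,D)$ is* $(s,k)$-admissible *if there are families $\mathcal T_0,\mathcal T_1$ of at most $s$ terms each for which one of the following holds.*

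*(I) $\mathcal T_0=\mathcal T_1$ is SAT-k, and $f$ is a function of the truth values of its terms.*

*(II) Every term of $\mathcal T_0$ conflicts with every term of $\mathcal T_1$. The target is $-1$ on the terms of $\mathcal T_0$ and $+1$ on those of $\mathcal T_1$. Every input in the support of $D$ satisfies a term of one of the families.*

Case (I) includes every $s$-term SAT-$k$ DNF with every distribution. In case (II) we call $(\mathcal T_0,\mathcal T_1)$ a *consistent rule set* that *covers* $D$, and we may take $k=1$. In both cases, and for either $b\in\{0,1\}$, the truth values of the terms of $\mathcal T_b$ determine $f$ on the support of $D$. Admissibility is preserved when $D$ is reweighted.

The following example is based on the sink function of [7]. Let the variables record the results of a round-robin tournament among $2r$ players, so that $n=\binom{2r}{2}$. For each player take the term saying that this player wins every game. These terms are pairwise disjoint. Put half of them in $\mathcal T_0$ and half in $\mathcal T_1$. In a decision tree separating the two halves, every path must exhibit a loss for each player of one half. So every path has length at least $r$, and the tree has at least $2^r$ leaves.

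### 2.3 Further Notation

Throughout, $n,s\ge2$ and $k\ge1$ are known to the learner, and $\log$ is to base 2. For a distribution $\nu$ and a set $P$ of positive probability, $\nu_P$ is $\nu$ conditioned on $P$. For a distribution $Q$ and a function $\tau$ on the same finite set, $Q[\tau]$ is the expectation of $\tau$ under $Q$.

## 3 Preliminaries

We begin with the only place where the overlap of the terms matters. We use the theorem of Motzkin and Straus [18]: in a graph with no clique of size $k+1$, two independent draws from any distribution on the vertices are adjacent with probability at most $1-1/k$.

**Lemma 1** *Let $\mathcal T_0,\mathcal T_1$ be as in Definition 1. Let $\omega_0,\omega_1$ be distributions on them that give no term probability more than $1/(2k)$, with $\omega_0=\omega_1$ in case (I). Then independent draws from $\omega_0$ and $\omega_1$ conflict with probability at least $1/(2k)$.*

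**Proof:** In case (II) they always conflict. In case (I), join two distinct terms when they do not conflict. The draws are adjacent with probability at most $1-1/k$, and equal with probability at most $1/(2k)$. □(Lemma 1)

Next we record two inequalities for small powers.

**Lemma 2** *Let $0<\gamma\le1/2$, $z\ge0$ and $\Delta=\min(1,|z-1|)$.*

1. $z^\gamma\le1+\gamma(z-1)-\gamma\Delta^2/9$.
2. *Suppose $z^\gamma\le A$, where $A\ge1$. If $q\in[0,1]$, $0\le z'\le z$ and $z'\le(1-q)z+q/2$, then $(z')^\gamma\le1+A\Delta-\gamma q/2$.*

**Proof:** By concavity,

$$z^\gamma=(\sqrt z)^{2\gamma}\le1+2\gamma(\sqrt z-1)=1+\gamma(z-1)-\gamma(\sqrt z-1)^2.$$

Since $|\sqrt z-1|\ge\Delta/3$, the first part follows.

For the second part, if $\Delta=1$ then the right side is at least $A$, and we are done. Otherwise $z\le1+\Delta$, so $z'\le1+\Delta-q/2$. Now use $(z')^\gamma\le1+\gamma(z'-1)$. □(Lemma 2)

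Our analysis will weight short terms by a distribution $Q$ that depends on the target. The learner does not know $Q$, but it can list candidates, one of which is an adequate substitute.

**Lemma 3** *Let $\mathcal U$ be a set of size $N\ge2$, let $0<\rho\le1$, and let $J=\lceil4\ln N/\rho^2\rceil$. Suppose a procedure, given a distribution $\hat Q$ on $\mathcal U$, returns at most $N$ functions $\mathcal U\to[0,1]$, called the tests of $\hat Q$. With one call per member, we can construct a list of at most $(2N+1)^J$ distributions with the following property. For every distribution $Q$ on $\mathcal U$, some member $\hat Q$ satisfies $|Q[\tau]-\hat Q[\tau]|\le\rho$ for all of its own tests $\tau$.*

**Proof:** Build a tree of depth $J$ whose root is the uniform distribution. For each test $\tau$ of a node $\hat Q$ and each $g\in\{\tau,-\tau\}$, create a child proportional to $\hat Q(v)(1+\rho g(v)/2)$. The list consists of all the nodes.

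Fix $Q$. If a node fails the conclusion, then $Q[g]-\hat Q[g]>\rho$ for one of its functions $g$. Passing to the corresponding child changes the relative entropy $\sum_vQ(v)\ln(Q(v)/\hat Q(v))$ by

$$\ln\left(1+\tfrac\rho2\hat Q[g]\right)-Q\left[\ln\left(1+\tfrac\rho2g\right)\right]\le\tfrac\rho2\left(\hat Q[g]-Q[g]\right)+\tfrac{\rho^2}4<-\tfrac{\rho^2}4 .$$

Here we used $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$. The relative entropy is nonnegative, and it is at most $\ln N$ at the root. So this cannot happen $J$ times in a row. □(Lemma 3)

We use Lemma 3 to prove a dichotomy. Either some partition of the cube noticeably changes the probabilities of the terms weighted by $Q$, or, after a part of the cube is deleted, conditioning on any short term that is not too rare hardly changes them.

Let $\mathcal U$ be the set of terms with at most $R$ literals, so that $N=|\mathcal U|\le(2n+1)^R$. Fix $0<\theta_0\le1/2$. To keep probabilities away from zero, for any distribution $\mu$ on the cube and any term $v$ we write

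$$\mu^+(v)=\theta_0+(1-\theta_0)\mu(v).$$

Given a distribution $\nu$ and a set $P$ with $\nu(P)>0$, define

$$z_P(v)=\frac{\nu_P^+(v)}{\nu^+(v)},\qquad \Delta_P(v)=\min\left(1,|z_P(v)-1|\right).$$

We note two facts. First, $z_P(v)\le1/\nu(P)$. Second, if $P$ is a part of a partition of the cube, chosen with probability $\nu(P)$, then $z_P(v)$ has expectation 1.

A *peeling* is a sequence of distinct terms $u_1,\dots,u_r\in\mathcal U$. It partitions the cube into the *pieces* $P_j=u_j\setminus(u_1\cup\dots\cup u_{j-1})$ and a *remainder* $Y$.

**Lemma 4** *Let $\theta_0\le\theta\le1/2$ and $0<\phi\le1$. Suppose that probabilities under $\nu$ can be estimated within $c\,\phi\,\theta_0^3$, for a small absolute constant $c$. Then in time $N^{O(\log N/\phi^2)}$ we can list peelings, all of whose pieces have probability at least $\theta/2$, with the following property. For every distribution $Q$ on $\mathcal U$, one of them satisfies (a) or (b):*

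*(a) $\sum_j\nu(P_j)\,Q[\Delta_{P_j}]\ge\phi/32$.*

*(b) $\nu(Y)\ge3/4$, and $Q[\Delta_{Y\cap u}]\le2\phi$ for every $u\in\mathcal U$ with $\nu(Y\cap u)\ge\theta$.*

**Proof:** Let $\rho=\phi/96$. The assumed accuracy gives any probability within $\min(\theta/4,1/16)$. If $\nu(P)\ge\theta/2$, it also gives $\Delta_P(v)$ within $O(c\phi\theta_0)\le\rho$, since the denominators $\nu(P)$ and $\nu^+(v)$ are at least $\theta_0/2$. We round all estimates into $[0,1]$.

Given $\hat Q$, start with $Y=\{0,1\}^n$. Look for an unused $u\in\mathcal U$ such that the estimate of $\nu(Y\cap u)$ is at least $3\theta/4$, and the estimate of the function $\Delta_{Y\cap u}$ has $\hat Q$-expectation greater than $\phi$. If there is one, make $Y\cap u$ the next piece, delete it from $Y$, and repeat. This stops after at most $N$ deletions. Each piece has $\nu(P_j)\ge\theta/2$ and $\hat Q[\Delta_{P_j}]\ge\phi-\rho\ge\phi/2$.

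We now define the tests of $\hat Q$, in two cases.

Suppose the estimate of $\nu(Y)$ is less than $13/16$. Then the pieces have total probability at least $1/8$, so the function $\tau=\sum_j\nu(P_j)\Delta_{P_j}$ has $\hat Q[\tau]\ge\phi/16$. There are at most $2/\theta$ pieces, so we can estimate $\tau$ pointwise within $\rho$. This estimate is the only test. If $Q$ agrees with $\hat Q$ on it within $\rho$, then $Q[\tau]\ge\phi/16-3\rho=\phi/32$, which is (a).

Otherwise $\nu(Y)\ge3/4$. The tests are the estimates of $\Delta_{Y\cap u}$ made in the last, unsuccessful search, for those $u$ whose estimated $\nu(Y\cap u)$ is at least $3\theta/4$. These include every $u$ with $\nu(Y\cap u)\ge\theta$. Each test has $\hat Q$-expectation at most $\phi$. If $Q$ agrees with $\hat Q$ on all of them within $\rho$, then $Q[\Delta_{Y\cap u}]\le\phi+2\rho$ for these $u$, which gives (b).

Apply Lemma 3, and output the peelings of the listed distributions. □(Lemma 4)

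## 4 Positive Results

We fix the following parameters for the rest of the paper:

$$a=\lceil\sqrt{\log s}\,\rceil+2,\qquad A=2^a,\qquad m=4kA^2,\qquad L=\lceil\log(8s(4mn)^m)\rceil,$$

$$\gamma_i=\frac{2^i}{LA^2}\quad\text{and}\quad\theta_i=A^{-1/\gamma_i}\qquad(0\le i\le2a),$$

$$\phi=\frac{\gamma_0}{128kA^2},\qquad\sigma=\frac{\gamma_0\phi^2}{10^4},\qquad R=\left\lceil\frac{2\ln s}{\sigma}\right\rceil,\qquad\lambda=\left(\frac{\theta_0\sigma}2\right)^R .$$

For every $i$ we have

$$\gamma_i\le1/L\le1/2,\qquad\theta_0\le\theta_i\le2^{-L},\qquad\theta_i^{\gamma_i}=1/A.$$

The quantities $m$, $L$, $1/\phi$, $R$, $\log N$, $\log(1/\theta_0)$ and $\log(1/\lambda)$ are all bounded by a fixed polynomial in $A$, $k$ and $\log n$. We let $K=(Ak\log n)^C$ for a sufficiently large absolute constant $C$. Thus $K=2^{O(\sqrt{\log s})}(k\log n)^{O(1)}$.

### 4.1 Isolating a Few Terms

The following theorem is the heart of the paper.

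**Theorem 5** *There is a deterministic statistical query algorithm of cost $2^{\mathrm{poly}(A,k,\log n)}$, whose queries ignore the label, that outputs a list of circuits defining subsets of the cube. If $(f,D)$ is $(s,k)$-admissible with families $\mathcal T_0,\mathcal T_1$, then there are a listed set $\Phi$ and a bit $b$ such that $D(\Phi)\ge\lambda$ and at most $m$ terms $T\in\mathcal T_b$ have $D_\Phi(T)\ge2^{-L}$.*

**Proof:** The algorithm grows a tree of sets to depth $R$, starting from the whole cube, and lists every node.

At a node $\Phi$ it estimates $D(\Phi)$ within $\lambda/4$, and goes no further if the estimate is below $\lambda/2$. Otherwise $D(\Phi)\ge\lambda/4$, so queries of tolerance $\Theta(\lambda\phi\theta_0^3)$ suffice to run Lemma 4 on $\nu=D_\Phi$. The algorithm runs it once for each $\theta\in\{\theta_0,\dots,\theta_{2a}\}$. For each peeling obtained, it creates the children

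$$\Phi\cap P_j,\qquad\Phi\cap Y,\qquad\Phi\cap Y\cap u\quad(u\in\mathcal U).$$

A node has at most $(2a+1)N^{O(\log N/\phi^2)}$ children, and it is a boolean combination of $O(RN)$ members of $\mathcal U$. This gives the bound on the cost.

To show that the tree contains a suitable set, we walk down it using full knowledge of $\mathcal T_0$ and $\mathcal T_1$. The walk is used only in the analysis. Its state consists of a node $\Phi$, an index $i$, and, for each $T\in\mathcal T_0\cup\mathcal T_1$, a conjunction $c_T$ of some of the literals of $T$. Initially $\Phi$ is the root, $i=0$, and every $c_T$ is the empty conjunction. Writing $\nu=D_\Phi$, $\gamma=\gamma_i$ and $\theta=\theta_i$, define

$$\Gamma_b=\sum_{T\in\mathcal T_b}\nu^+(c_T)^\gamma\qquad(b=0,1).$$

The *potential* is $\Gamma_0\Gamma_1$. It is initially at most $s^2$.

The walk halts as soon as $\Gamma_b<4kA$ for some $b$. At that point, a term $T\in\mathcal T_b$ with $\nu(T)\ge2^{-L}$ has $\nu^+(c_T)\ge\nu(T)\ge\theta$, and so contributes at least $1/A$ to $\Gamma_b$. Hence there are fewer than $4kA^2=m$ such terms, as required.

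We will show that until it halts the walk can always make one of two moves.

- A *doubling move* increases $i$ by one, changes nothing else, and multiplies the potential by at most $2^{-\sqrt{\log s}}$.
- A *descending move* passes to a child of $\Phi$ whose $\nu$-probability is at least $\theta_0\sigma/2$. It adds at most one literal to each $c_T$, and multiplies the potential by at most $e^{-\sigma}$.

This suffices. The walk has halted by the time the potential is at most 1. So it makes at most $2a$ doubling moves and at most $R$ descending moves. Therefore $i$ stays in range, every $c_T$ stays in $\mathcal U$, and every node visited has $D(\Phi)\ge\lambda$. In particular, the algorithm has expanded every node from which the walk needs to descend.

Suppose then that $\Gamma_0,\Gamma_1\ge4kA$. Define a distribution $w_b$ on $\mathcal T_b$ by

$$w_b(T)=\nu^+(c_T)^\gamma/\Gamma_b .$$

Call $T$ *heavy* if $\nu^+(c_T)\ge4\theta$.

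**Case 1: for some $b$, the heavy terms have $w_b$-weight less than $1/A$.**

Increase $i$. This doubles $\gamma$, and so squares every summand of $\Gamma_0$ and $\Gamma_1$. No summand grows, since each is at most 1. The summand of a term that is not heavy is multiplied by at most $(4\theta)^\gamma\le2/A$. So $\Gamma_b$ is multiplied by at most $1/A+2/A\le2^{-\sqrt{\log s}}$. This is a doubling move.

In the remaining cases the heavy terms have weight at least $1/A$ under both $w_0$ and $w_1$. Let $w=(w_0+w_1)/2$, and let $Q$ be the distribution of $c_T$ when $T$ is drawn from $w$. Take the peeling that Lemma 4 provides for $Q$ at this node and this $\theta$.

Suppose we pass to $\Phi\cap P$ and replace each $c_T$ by some $c'_T$, obtaining new sums $\Gamma'_0$ and $\Gamma'_1$. Put

$$F=\frac12\left(\frac{\Gamma'_0}{\Gamma_0}+\frac{\Gamma'_1}{\Gamma_1}\right)=\mathbf E_{T\sim w}\left[\left(\frac{\nu_P^+(c'_T)}{\nu^+(c_T)}\right)^{\gamma}\right].\tag{1}$$

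By the inequality of arithmetic and geometric means, the potential is multiplied by at most $F^2$. So it is enough to achieve $F\le1-\sigma/2$ with $\nu(P)\ge\theta_0\sigma/2$.

**Case 2: the peeling satisfies (a).**

Keep every $c_T$ unchanged, so that $F=Q[z_P^\gamma]$. Choose $P$ among the pieces and the remainder with probability $\nu(P)$. Since $z_P(v)$ has expectation 1, the first part of Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathbf E_P[F]\le1-\frac\gamma9\,\mathbf E_P\,Q[\Delta_P^2]\le1-\frac\gamma9\left(\frac\phi{32}\right)^2\le1-\sigma .$$

If $\nu(Y)\ge\sigma/2$, every part is large enough, and we take one with $F\le1-\sigma$. Otherwise the pieces have total probability at least $1-\sigma/2$. Since $F\ge0$, some piece then has

$$F\le\frac{1-\sigma}{1-\sigma/2}\le1-\frac\sigma2 .$$

Either way we have a descending move.

**Case 3: the peeling satisfies (b).**

Call $T$ *playable* if it is heavy and $\nu(Y\cap c_T)\ge\theta$. We first check that the playable terms have substantial weight. A heavy term that is not playable has

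$$z_Y(c_T)\le\frac{\theta+4\theta/3}{4\theta}<\frac23,$$

and hence $\Delta_Y(c_T)>1/3$. Applying (b) to the empty conjunction gives $Q[\Delta_Y]\le2\phi$. So such terms have $w$-weight at most $6\phi$, and $w_b$-weight at most $12\phi\le1/(2A)$. The playable terms therefore have $w_b$-weight at least $1/(2A)$ for both $b$.

Let $\omega_b$ be $w_b$ conditioned on the playable terms. It gives each term probability at most $2A/\Gamma_b\le1/(2k)$. In case (I) of Definition 1 we have $\omega_0=\omega_1$. Thus Lemma 1 applies.

For playable terms $S$ and $T$ that conflict, let $\ell(T,S)$ be the literal of $T$ on the first variable where they conflict. Define

$$q(S,T)=\mathbf{Pr}_\nu\left[\ell(T,S)\text{ is false}\;\middle|\;Y\cap c_S\cap c_T\right],$$

with $q(S,T)=1/2$ if the conditioning event has probability zero. The conditioning event is symmetric in $S$ and $T$, and $\ell(S,T)$ is the negation of $\ell(T,S)$. Hence

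$$q(S,T)+q(T,S)=1.\tag{2}$$

For all other pairs let $q(S,T)=0$.

To *play* a playable term $S$, take $P=Y\cap c_S$, and add the literal $\ell(T,S)$ to $c_T$ for each playable $T$ that conflicts with $S$. Note that $\nu(P)\ge\theta$. For every $T$, writing $q=q(S,T)$, we have

$$\nu_P^+(c'_T)=(1-q)\,\nu_P^+(c_T)+q\,\theta_0 .$$

Divide by $\nu^+(c_T)$, which is at least $4\theta_0$ whenever $q>0$. The resulting ratio $z'$ satisfies $z'\le(1-q)z+q/2$, where $z=z_P(c_T)$. We also have $z'\le z$ and $z^\gamma\le\theta^{-\gamma}=A$. So (1), the second part of Lemma 2, and (b) show that playing $S$ achieves

$$F\le1+2A\phi-\frac\gamma2\,\mathbf E_{T\sim w}[q(S,T)].$$

Now choose $b$ uniformly and draw $S$ from $\omega_b$. Pointwise, $w\ge\omega_{1-b}/(4A)$. By (2) and Lemma 1,

$$\mathbf E_S\,\mathbf E_{T\sim w}[q(S,T)]\ge\frac1{8A}\,\mathbf E_{S\sim\omega_0,\,T\sim\omega_1}\left[q(S,T)+q(T,S)\right]\ge\frac1{16kA}.$$

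Since $2A\phi=\gamma_0/(64kA)$ and $\gamma\ge\gamma_0$, some playable $S$ achieves

$$F\le1-\frac{\gamma_0}{64kA}\le1-\frac\sigma2 .$$

Playing it is a descending move. □(Theorem 5)

The proof shows where $\sqrt{\log s}$ comes from. We play a term only when conditioning on it can multiply a summand by at most $A$, and guarding against such increases costs a polynomial in $A$. When too few terms can be played, doubling the exponent gains a factor of about $A$. Thus the exponent doubles $O(\log s/\log A)$ times, and it must start correspondingly small. Our choice of $A$ balances the two costs.

### 4.2 Weak Learning

Once only $m$ terms matter, a short conjunction nearly fixes all of their values.

**Theorem 6** *There is a deterministic statistical query algorithm of cost $2^K$, whose queries ignore the label, that lists at most $2^K$ hypotheses. If $(f,D)$ is $(s,k)$-admissible, some listed $h$ has $\mathbf E_D[fh]\ge2^{-K}$.*

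**Proof:** For each $\Phi$ listed in Theorem 5 and each term $u$ with at most $m$ literals, list the function $2\cdot\mathbf 1_{\Phi\cap u}-1$ and its negation. Also list the two constant functions.

Take $\Phi$ and $b$ from Theorem 5, and let $\nu=D_\Phi$. Call $T\in\mathcal T_b$ *live* if $\nu(T)\ge2^{-L}$. We build $u$ greedily, starting from the empty conjunction. Suppose some live $T$ does not conflict with $u$ and has $\nu_u(T)<1-1/(4m)$. Then one of its literals is false with $\nu_u$-probability more than $1/(4mn)$. Add the negation of that literal to $u$, so that $u$ now conflicts with $T$. This happens at most $m$ times, and at the end

$$\nu(u)\ge(4mn)^{-m}.$$

Under $\nu_u$, each live term is either always false, or true with probability at least $1-1/(4m)$. The probability that some other term of $\mathcal T_b$ is true is at most $s2^{-L}(4mn)^m\le1/8$. So the terms of $\mathcal T_b$ take one fixed pattern of values with probability at least $5/8$. These values determine $f$ on the support of $D$. Therefore

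$$\left|\mathbf E_D[f\cdot\mathbf 1_{\Phi\cap u}]\right|\ge\frac14\,\lambda\,(4mn)^{-m}\ge2^{-K}.$$

The function $\mathbf 1_{\Phi\cap u}$ is the average of $2\cdot\mathbf 1_{\Phi\cap u}-1$ and the constant 1. So one of these two functions, or its negation, has correlation at least $2^{-K}$ with $f$. □(Theorem 6)

By estimating the correlation of each listed hypothesis within $2^{-K}/4$, we find one whose correlation is at least $2^{-K}/2$.

### 4.3 Strong Learning

Weak statistical query algorithms can be boosted [2]. We include a standard argument, in the style of [21], to make clear that it also applies to rule sets.

**Theorem 7** *There is a statistical query algorithm that, for every $(s,k)$-admissible pair $(f,D)$ and every $\epsilon>0$, finds a hypothesis of error at most $\epsilon$ at cost*

$$\exp\left(2^{O(\sqrt{\log s})}(k\log n)^{O(1)}\right)\cdot\mathrm{poly}(1/\epsilon).$$

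**Proof:** Maintain a function $H:\{0,1\}^n\to[-1,1]$, initially zero. Let $W=(1-fH)/2$, which takes values in $[0,1]$. Estimate $\mathbf E_D[W]$ within $\epsilon/8$. If the estimate is at most $3\epsilon/8$, output the sign of $H$. Its error is at most $2\mathbf E_D[W]\le\epsilon$.

Otherwise $\mathbf E_D[W]\ge\epsilon/4$. Let $D'$ be $D$ reweighted by $W$, so that $(f,D')$ is admissible. An expectation under $D'$ is a ratio of two expectations under $D$. It can therefore be estimated by two queries whose tolerance is smaller by a factor $O(1/\epsilon)$.

Use Theorem 6 to find $h$ with $\mathbf E_{D'}[fh]\ge2^{-K}/2$. Since $f-H=2Wf$, we have $\mathbf E_D[(f-H)h]\ge\beta$, where $\beta=\epsilon2^{-K}/4$. Replace $H$ by $H+\beta h$, truncated to $[-1,1]$, and repeat.

Each round decreases $\mathbf E_D[(f-H)^2]$ by at least $2\beta^2-\beta^2=\beta^2$. This quantity starts at 1, so there are at most $1/\beta^2$ rounds. □(Theorem 7)

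Together with the simulation of Kearns, this gives the following.

**Corollary 8** *Let $s$ and $1/\epsilon$ be polynomial in $n$. The following are learnable from random examples, even with classification noise of any rate up to $1/2-1/\mathrm{poly}(n)$:*

1. *disjoint $s$-term DNF, under every distribution, in time $\exp(2^{O(\sqrt{\log n})})$;*
2. *arbitrary boolean functions of a SAT-$n^{o(1)}$ family of $s$ terms, under every distribution, in time $2^{n^{o(1)}}$;*
3. *consistent sets of $s$ rules, under every distribution they cover, in time $\exp(2^{O(\sqrt{\log n})})$.*

The second class includes decision lists, parities and thresholds with arbitrary weights over such a family. It also includes every boolean combination of $n^{o(1)}$ disjoint DNF of polynomial size.

## 5 Bounding the Statistical Query Dimension

Blum et al. [5] characterized weak statistical query learning under a fixed distribution by the following quantity.

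**Definition 2** *SQ-DIM$(\mathcal F,D)$ is the largest $d$ for which there are $f_1,\dots,f_d\in\mathcal F$ with $|\mathbf E_D[f_if_j]|\le1/d^3$ whenever $i\ne j$.*

For some classes, a suitably chosen distribution makes the dimension exponential. Intersections of halfspaces are an example [17]. We show that no distribution does this for DNF of small overlap.

**Theorem 9** *Let $\mathcal F$ be the class of all boolean functions of SAT-k families of at most $s$ terms. For every distribution $D$,*

$$\text{SQ-DIM}(\mathcal F,D)\le\exp\left(2^{O(\sqrt{\log s})}(k\log n)^{O(1)}\right).$$

**Proof:** Run the algorithm of Theorem 6 with exact answers. Its queries ignore the label, so one list serves every $f\in\mathcal F$.

Let $f_1,\dots,f_d$ witness the dimension. Some listed $h$ has correlation at least $2^{-K}$ with $d'\ge d/2^K$ of them. Let $g$ be the sum of these $d'$ functions. Then

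$$d'2^{-K}\le\mathbf E_D[gh]\le\sqrt{\mathbf E_D[g^2]}\le\sqrt{d'+d'^2/d^3}\le\sqrt{2d'} .$$

Hence $d'\le2\cdot4^K$, and $d\le2\cdot8^K$. □(Theorem 9)

In the other direction, the parities of $\lfloor\log s\rfloor$ variables are disjoint DNF with at most $s$ terms. They show that the dimension is at least $\binom n{\lfloor\log s\rfloor}$ under the uniform distribution [5]. We do not know whether the factor $2^{O(\sqrt{\log s})}$ in Theorem 9 can be replaced by a power of $\log s$.

Finally, our proof needs the SAT-$k$ condition on the whole cube. Equation (2) rests on the fact that a single variable separates two disjoint terms. If two terms are disjoint only on the support of $D$, there need be no such variable.
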